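# Least-Norm Embeddings and the Sign Rank of Star Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Zhang and Kondor state that an inner product decoder needs at least $(N+1)/2$ latent dimensions to reconstruct a star with $N$ nodes. We give a proof that rests on one observation: in an embedding of least norm, the leaves are pairwise orthogonal. The argument moves a single vector and yields the exact dimension $N-1$. This establishes the stated bound for every $N\ge 3$. For $N=2$, that bound is false.

## 1. Introduction

### 1.1. Background

An inner product decoder, as in the graph autoencoder of Kipf & Welling (2016), predicts an edge when two latent vectors have positive inner product. Lee et al. (2024) call the least dimension in which this rule recovers a graph its *real sign rank*. Their main lower bound (Theorem 3.4 of their paper) asserts that the star with one center and $N-1$ leaves has real sign rank at least $(N+1)/2$. They deduce a bound for every graph containing an induced star, and contrast it with the complex setting, where one dimension suffices.

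Section 2 fixes definitions and gives an upper bound. Section 3 proves the matching lower bound and its corollaries. Section 4 treats the complex decoder, and Section 5 concludes.

### 1.2. Problem motivation

The argument of Lee et al. places the center at $\mathbf e_1\in\mathbb R^f$ and shows that the configuration $\{\pm\mathbf e_2,\dots,\pm\mathbf e_f\}$ leaves room for no leaf direction other than $\mathbf e_1$. It does not reduce an arbitrary embedding to this configuration. Moreover, its intermediate conclusion, that the star with $2f-2$ leaves does not embed in $\mathbb R^f$, fails at $f=2$: take leaves $\mathbf e_1,\mathbf e_2$ and center $\mathbf e_1+\mathbf e_2$.

The underlying intuition, that only configurations along perpendicular axes need be considered, is nevertheless correct. We justify it by choosing the embedding to be as short as possible.

### 1.3. Notable related work

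The closest earlier result is a lemma from the theory of root systems: vectors in an open half-space with pairwise non-positive inner products are linearly independent (Bourbaki, 1968, Ch. V, §3.5; Humphreys, 1972, §10.1). Applied to the leaves of a star, it already gives the lower bound $N-1$, so we do not claim this value as a new geometric fact.

The proofs of that lemma are the simplest earlier route to the theorem that we know. They begin with a linear relation $\sum a_i\mathbf v_i=0$. Humphreys separates the coefficients by sign and expands the inner product of the two resulting sums. Bourbaki instead compares the expansions of $\|\sum a_i\mathbf v_i\|^2$ and $\|\sum |a_i|\mathbf v_i\|^2$. Both obtain a relation with non-negative coefficients, which the half-space forces to be trivial. Another familiar proof projects all the vectors along one of them and inducts on the dimension. The related bounds of Rankin (1955) have also been derived from the Perron–Frobenius theorem (Naszódi & Polyanskii, 2019).

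The operation we use is one Gram–Schmidt step. Shortening a vector by adding a multiple of another goes back to Lagrange–Gauss reduction. Detherage & Shah (2024) and Steinerberger (2024) study its random iteration as a way to orthogonalize vectors already known to be independent. For other work on the limitations of symmetric inner product models, see Chanpuriya et al. (2020).

### 1.4. Our Contributions

Our contribution is the least-norm proof of Theorem 3.1, which we have not seen elsewhere. It dispenses with the linear relation, the sign analysis of its coefficients and the double sum, and it needs neither induction nor eigenvalues. What remains is one right triangle and a check that the constraints are preserved. Besides Pythagoras' theorem, we use only two facts:

- A nonempty closed subset of Euclidean space has a point of least norm.
- $\mathbb R^f$ contains at most $f$ nonzero, pairwise orthogonal vectors.

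The simplification lies in the structure of the argument rather than its printed length. The root system proofs also take only a few lines, and they do not need the first fact.

## 2. Constructing Faithful Embeddings

Graphs are finite, simple and undirected, with $N\ge2$ nodes. We follow the conventions of Lee et al.: diagonal entries are ignored, and an inner product of zero is decoded as a non-edge.

**Definition 2.1.** A matrix $\mathbf Z\in\mathbb R^{N\times f}$ with rows $\mathbf w_1,\dots,\mathbf w_N$ is a *faithful embedding* of a graph if, for all $i\ne j$,

$$\langle\mathbf w_i,\mathbf w_j\rangle>0\iff i\text{ and }j\text{ are adjacent}.$$

The *real sign rank*, or simply *rank*, is the least $f$ for which a faithful embedding exists. The *complex rank* is defined in the same way, with $\mathbf Z\in\mathbb C^{N\times f}$ and the entries of $\operatorname{Re}(\mathbf Z\mathbf Z^\top)$ in place of the inner products.

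The *$(N-1)$-star* has center $1$ and leaves $2,\dots,N$. Its edges join the center to each leaf.

**Proposition 2.2.** *The $(N-1)$-star has rank at most $N-1$.*

*Proof.* Assign the standard basis of $\mathbb R^{N-1}$ to the leaves and the all-ones vector to the center. Each edge has inner product $1$ and each non-edge has inner product $0$. ∎

## 3. Lower Bounds for Graph Rank

The leaves in Proposition 2.2 meet at right angles, although obtuse angles are also allowed. *Can obtuse angles save a dimension?* They cannot, because any such angle can be closed to a right angle by shortening one leaf.

**Theorem 3.1.** *The $(N-1)$-star has rank exactly $N-1$. In particular, its rank is at least $(N+1)/2$ for every $N\ge3$.*

*Proof.* By Proposition 2.2, only the lower bound remains. Any faithful embedding in $\mathbb R^f$ can be scaled so that

$$\langle\mathbf w_1,\mathbf w_i\rangle\ge1\ \text{ for all leaves } i,\qquad \langle\mathbf w_i,\mathbf w_j\rangle\le0\ \text{ for all leaves } i\ne j. \tag{1}$$

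The solutions $\mathbf Z\in\mathbb R^{N\times f}$ of (1) form a closed set. Choose one of least Frobenius norm.

Suppose that two leaves have $\langle\mathbf w_i,\mathbf w_j\rangle<0$. Replace $\mathbf w_i$ by its component orthogonal to $\mathbf w_j$, namely

$$\mathbf w_i+t\,\mathbf w_j,\qquad t=-\frac{\langle\mathbf w_i,\mathbf w_j\rangle}{\|\mathbf w_j\|^2}>0 .$$

This vector has inner product $0$ with $\mathbf w_j$, at least $1+t$ with the center, and at most $0$ with any third leaf. So (1) still holds. But the new vector is strictly shorter than $\mathbf w_i$ by Pythagoras' theorem, contradicting minimality.

The $N-1$ leaves are therefore pairwise orthogonal. They are nonzero by (1), so $f\ge N-1$. ∎

**Remark 3.2.** The condition $N\ge3$, which Lee et al. omit, is necessary for their bound. When $N=2$, the star is a single edge and has rank $1<3/2$.

The bound for general graphs (their Corollary 3.6) and the bound for grids (their Theorem 3.3) follow at once.

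**Corollary 3.3.** *A graph containing an induced star with $N_H\ge3$ nodes has rank at least*

$$N_H-1\ \ge\ \lceil (N_H+1)/2\rceil .$$

*In particular, an $a\times b$ grid with $a,b\ge2$ and $ab>4$ has rank at least $3$.*

*Proof.* A faithful embedding restricts to a faithful embedding of each induced subgraph, so Theorem 3.1 applies. A grid as in the statement has no triangles and has a node of degree at least $3$. Hence it contains an induced $3$-star. ∎

The center of the star need not be a node of the graph. This recovers Rankin's bound in the following form.

**Corollary 3.4.** *A graph with $m\ge1$ pairwise non-adjacent nodes, none of them isolated, has rank at least $\lceil m/2\rceil$.*

*Proof.* In a faithful embedding, the vectors of these nodes are nonzero. Choose a vector $\mathbf c$ orthogonal to none of them. After replacing $\mathbf c$ by $-\mathbf c$ if necessary, at least $\lceil m/2\rceil$ of them have positive inner product with $\mathbf c$. These are the leaves of a faithfully embedded star with center $\mathbf c$, and Theorem 3.1 applies. ∎

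For example, the $27\times27$ grid in the experiments of Lee et al. has a checkerboard color class of $365$ nodes. Its rank is therefore at least $183$.

## 4. Complex Latent Embeddings

For completeness, we give the complex construction of Lee et al. (their Theorem 3.5) in coordinates.

**Proposition 4.1.** *Every star has complex rank $1$.*

*Proof.* Assign $1$ to the center and $1+\mathrm i$ to every leaf. Edges receive $\operatorname{Re}(1+\mathrm i)=1$, and non-edges receive $\operatorname{Re}\big((1+\mathrm i)^2\big)=0$. Dimension zero cannot produce an edge. ∎

Here too the leaves are pairwise orthogonal, now for the form $\operatorname{Re}(zz')$. Under this form a nonzero vector can be orthogonal to itself, so all the leaves can share one vector. The dimension count that ends the proof of Theorem 3.1 is then unavailable.

## 5. Conclusion

Minimizing the norm of a star's embedding, subject to a unit margin on its edges, makes the leaves orthogonal. A real inner product decoder must therefore spend one latent dimension on each leaf. This proves the bound of Lee et al. in its sharp form.

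## A. Asymmetric Factorizations

Theorem 3.1 of Lee et al. concerns products $\mathbf R\mathbf C$ of two unrelated factors. It does not follow from the star bound, since Proposition 4.1 represents every star by a real matrix of rank at most $2$. It does follow from the standard argument bounding the VC dimension of half-spaces, which we include so that all of their lower bounds are covered.

**Proposition A.1.** *There is a graph whose edges are not the positive off-diagonal entries of $\mathbf R\mathbf C$ for any $\mathbf R,\mathbf C^\top\in\mathbb R^{N\times2}$.*

*Proof.* Take nodes $1,2,3$ and, for each nonempty $S\subseteq\{1,2,3\}$, a further node whose neighbors are exactly the elements of $S$. Suppose that $\mathbf R\mathbf C$ represents this graph.

The rows $\mathbf r_1,\mathbf r_2,\mathbf r_3\in\mathbb R^2$ of $\mathbf R$ satisfy a nontrivial relation $\sum a_i\mathbf r_i=0$. After negating it if necessary, $S=\{i:a_i>0\}$ is nonempty. Let $\mathbf c_S$ be the column of $\mathbf C$ belonging to the corresponding node. Then $\sum a_i\langle\mathbf r_i,\mathbf c_S\rangle=0$. However, the terms with $i\in S$ are positive, and each remaining term is a product of two non-positive numbers. This is a contradiction. ∎
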